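# The smoothed complexity of the Proximal Point Algorithm for monotone and comonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $\rho$-comonotone operator on $\mathbb R^d$, where $d\ge2$ and $\rho\le0$. Consider the proximal point algorithm PPA for $v\in Ax$ with step sizes at least $\gamma>2|\rho|$. In the worst case it needs on the order of $\varepsilon^{-2}$ steps to reach residual $\varepsilon$. We show that if $v$ is Gaussian with covariance $\sigma^2I$ and the iterates stay in a fixed compact convex set $K$, then the *expected* number of steps is $O(\Theta\log(1/\varepsilon))$, with no regularity assumption on $A$. The factor $\Theta$ is explicit in the first two intrinsic volumes of $K$. For monotone operators it is of order $1+V_1(K)/(\gamma\sigma)+V_2(K)/(\gamma\sigma)^2$. For every $K$ with nonempty interior and $\Theta\ge2$, it is optimal up to an absolute constant, for worst-case operators and starting points. We also obtain the rate $O(1/n)$ for the expected distance to a solution in $K$, and extend the logarithmic bound to averaged mappings and to the extragradient method.

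**Keywords:** Generalized monotone operators, proximal point algorithm, smoothed analysis, rates of convergence, intrinsic volumes.

**Mathematics Subject Classification (2020):** 47H05, 47J25, 52A39, 90C60

## 1 Introduction

Convex programs, saddle point problems and variational inequalities can all be written as inclusions $v\in Ax$ for a set-valued operator $A$. The Proximal Point Algorithm PPA ([17, 23]) looks for a zero of $A_v:=A-v$ by iterating resolvents:
$$x_{n+1}:=J_{\gamma_nA_v}x_n,\qquad J_{\lambda A}:=(I+\lambda A)^{-1}.$$
Its progress is measured by the residual $u_n:=(x_n-x_{n+1})/\gamma_n\in A_vx_{n+1}$. The operator need not be monotone. It suffices that $A$ is $\rho$-comonotone for some $\rho\le0$ and that $\gamma_n\ge\gamma>2|\rho|$ ([8]). By Bauschke, Moursi and Wang [5], this setting includes the iteration of any averaged mapping.

Kohlenbach [13] used this connection to analyze the PPA quantitatively. He obtained a rate of metastability in the boundedly compact case, and a rate of convergence when a modulus of regularity in the sense of [14] is given. Without such a modulus there is in general no computable rate of convergence, even in finite dimension ([21]). For the residual, the worst-case number of steps is of order $\varepsilon^{-2}$ already in the plane ([9, 10]).

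We ask how long the PPA takes when the operator is arbitrary but the right-hand side carries a little noise. Following Spielman and Teng [26], we take the expectation over a Gaussian perturbation of $v$ and the worst case over everything else.

Let $d\ge2$, let $K\subseteq\mathbb R^d$ be compact and convex with diameter $D>0$ and intrinsic volumes $V_j(K)$, and let $v$ have covariance $\sigma^2I$. Put $\beta:=\gamma-2|\rho|$ and
$$\ell_1(K):=\frac{V_1(K)}{\sqrt{2\pi}\,\sigma}+d|\rho|,\qquad 
\ell_2(K):=\frac{V_2(K)}{2\pi\sigma^2}+(d-1)|\rho|\frac{V_1(K)}{\sqrt{2\pi}\,\sigma}+\binom d2\rho^2,$$
$$\Theta:=1+\frac{\ell_1(K)}{\gamma}+\frac{\ell_2(K)}{\gamma\beta}.$$
Theorem 4.2 shows that, for iterations staying in $K$, the expected number of steps with $\|u_n\|>\varepsilon$ is at most
$$C\,\Theta\log\Big(2+\frac D{\beta\varepsilon}\Big),$$
where $C$ is an absolute constant. The starting point and the step sizes may be chosen after $v$ has been revealed. In the same model, Theorem 5.1 shows that $\Theta$ is optimal up to an absolute factor for *every* $K$ with nonempty interior, provided that $\Theta\ge2$. For subdifferentials of convex functions with domain in $K$, the term containing $\ell_2$ disappears. Thus $V_1$ measures the cost of minimization, and $V_2$ the additional cost of general monotone inclusions.

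The closest earlier results are of two kinds. First, Rockafellar's criterion [23] and Mignot's differentiability theorem [19] give linear convergence for maximally monotone $A$ and almost every $v$ in its range, but no bound on the rate. Second, polynomial bounds with logarithmic dependence on $\varepsilon$ are known to hold *with high probability* for certain polyhedral problems. Anagnostides and Sandholm [2] prove them for gradient methods on perturbed matrix games, and Xiong [28] for a restarted primal-dual method on random linear programs. Random right-hand sides are also used in [3], for stochastic monotone inclusions. We are not aware of an earlier logarithmic bound on the expected number of steps for general monotone operators. Corollary 6.3 gives such a bound for the extragradient method in the model of [2].

Our bound cannot be obtained by averaging the usual estimates based on a modulus of regularity. An inequality $\|x-p\|\le\kappa\operatorname{dist}(v,Ax)$, where $p$ is the solution, yields on the order of $\kappa^2\log(1/\varepsilon)$ steps ([16, 23]). For the normal cone of $[-1,1]$ the best constant is $\kappa=2/|v|$, which is not integrable. Even $\min\{\kappa^2,\varepsilon^{-2}\}$ has mean of order $1/\varepsilon$.

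We use a dichotomy instead. An orbit which makes little progress during $N$ steps either drifts or turns. A drift produces a segment of approximate zeros with residual of order $1/N$. A turn only gives residual of order $1/\sqrt N$, but it does so on a two-dimensional disc. A volume estimate shows that both events have probability $O(1/N)$. The estimate holds in expectation at each level of the residual, so it can be summed over the levels.

## 2 Preparatory results

Throughout, $d,\rho,\gamma,\beta,\sigma,K,D$ are as in the introduction, and $\ell_k:=\ell_k(K)$. Unless stated otherwise, expectations and probabilities refer to $v\sim N(v_0,\sigma^2I)$ with arbitrary $v_0$. We write $\varphi_\tau$ for the density of $N(0,\tau^2I)$, $P_E$ for the projection onto $E$, and $\operatorname{dom}A$ for the domain of $A$. The letter $C$ denotes absolute constants, which we do not try to optimize.

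**Definition 2.1** ([5]). *$A\subseteq\mathbb R^d\times\mathbb R^d$ is $\rho$-comonotone if $\langle x-y,u-w\rangle\ge\rho\|u-w\|^2$ for all $(x,u),(y,w)\in A$. It is maximally $\rho$-comonotone if it has no proper extension with this property.*

Both properties pass from $A$ to $A_v$.

**Lemma 2.2.** *Let $K_0$ be nonempty, compact and convex.*

1. *If $A$ is maximally $\rho$-comonotone, then $J_{\lambda A}$ is a continuous mapping on $\mathbb R^d$ for $\lambda>|\rho|$, and is nonexpansive for $\lambda>2|\rho|$. If also $\operatorname{dom}A\subseteq K_0$, then every $A_v$ has a zero.*
2. *Every $\rho$-comonotone $G\subseteq K_0\times\mathbb R^d$ has a maximally $\rho$-comonotone extension with domain in $K_0$.*

**Proof:** 1) The first claim is Minty's theorem for the maximally monotone operator $\{(x+|\rho|u,u):(x,u)\in A\}$. For the second see [5]. The third follows from Brouwer's theorem applied to $J_{\gamma A_v}:K_0\to K_0$.

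2) For $\rho=0$ this is the Debrunner–Flor extension theorem ([4, Chapter 21]). For $\rho<0$, comonotonicity says precisely that $x+2|\rho|u\mapsto x$, for $(x,u)\in G$, is a well-defined nonexpansive mapping. Extend it by Kirszbraun's theorem and compose with $P_{K_0}$ to obtain $T:\mathbb R^d\to K_0$. Then $\{(Tz,(z-Tz)/(2|\rho|)):z\in\mathbb R^d\}$ is the required extension. □

**Definition 2.3.** *A PPA-sequence for $A_v$ in $K$ is a finite or infinite sequence $(x_n)$ in $K$, together with step sizes $\gamma_n\ge\gamma$, such that*
$$u_n:=(x_n-x_{n+1})/\gamma_n\in A_vx_{n+1}.$$
*We let $N_\varepsilon(A,v)$ be the supremum of $\#\{n:\|u_n\|>\varepsilon\}$ over all such sequences.*

If $A$ has closed graph, in particular if it is maximal, then $N_\varepsilon(A,\cdot)$ is Borel, since its superlevel sets are countable unions of compact sets. For other suprema, expectations may be read as upper expectations.

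The next lemma contains comonotone versions of standard estimates (cf. [6, 9]).

**Lemma 2.4.** *Let $A$ be $\rho$-comonotone and $(x_n)$ a PPA-sequence for $A_v$. Then $(\|u_n\|)$ is nonincreasing. For $(y,w)\in A_v$ and $c:=y+2|\rho|w$ we have*
$$\|x_n-c\|^2-\|x_{n+1}-c\|^2\ge2\gamma_n\big(\langle w,x_{n+1}-y\rangle-|\rho|\|w\|^2\big)+\gamma\beta\|u_n\|^2.\tag{1}$$
*In particular, for every zero $p$ of $A_v$, the sequence $(\|x_n-p\|)$ is nonincreasing and*
$$\gamma\beta\sum_{i\ge n}\|u_i\|^2\le\|x_n-p\|^2.\tag{2}$$

**Proof:** Comonotonicity gives $\gamma_{n+1}\langle u_{n+1},u_n-u_{n+1}\rangle\ge-|\rho|\|u_n-u_{n+1}\|^2$. Hence
$$\|u_n\|^2-\|u_{n+1}\|^2\ge(1-2|\rho|/\gamma_{n+1})\|u_n-u_{n+1}\|^2\ge0.$$
The left-hand side of (1) equals $2\gamma_n\langle u_n,x_{n+1}-c\rangle+\gamma_n^2\|u_n\|^2$. Insert
$$\langle u_n,x_{n+1}-y\rangle\ge\langle w,x_{n+1}-y\rangle-|\rho|\|u_n-w\|^2$$
and use $\gamma_n(\gamma_n-2|\rho|)\ge\gamma\beta$. For the last claims take $(y,w)=(p,0)$. □

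We also need a quantitative form of the convex approximation property (cf. [7]).

**Lemma 2.5.** *Let $J:\mathbb R^d\to\mathbb R^d$ be nonexpansive, and let $z_1,\dots,z_m$ be points of the closed unit ball with $\|Jz_i-z_i\|\le a\le1$. Then $\|Jz-z\|\le\sqrt{3a}$ on their convex hull.*

**Proof:** For a convex combination $z=\sum t_iz_i$ we have $\sum t_i\|z-z_i\|^2\le1$. Therefore
$$\|Jz-z\|^2=\sum t_i\big(\|Jz-z_i\|^2-\|z-z_i\|^2\big)\le\sum t_i\big(2a\|z-z_i\|+a^2\big)\le3a.\qquad□$$

The intrinsic volume $V_j$ is monotone, continuous, invariant under rigid motions and homogeneous of degree $j$. Moreover, $V_1$ is additive under Minkowski sums, does not increase under orthogonal projections, and equals length on segments (see [24]). Let $h_K$ denote the support function of $K$.

**Proposition 2.6** ([12, 18, 24, 27]).

1. *For a $d$-dimensional polytope $P$, summing over its $k$-faces $F$ with normal cones $N(F)$,*
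$$\sum_F\operatorname{vol}_k(F)\int_{N(F)}\varphi_\sigma=\frac{V_k(P)}{(2\pi\sigma^2)^{k/2}}.$$
2. *If $g$ is a standard Gaussian vector and $\Gamma$ a standard Gaussian $2\times d$ matrix, then $V_1(K)=\sqrt{2\pi}\,\mathbb Eh_K(g)$ and $V_2(K)=\mathbb E\operatorname{area}(\Gamma K)$.*
3. *Every nonempty compact convex $K_0$ satisfies $V_j(K_0)\le V_1(K_0)^j/j!$ and*
$$\int\max_{x\in K_0}\varphi_\tau(z-x)\,dz=\sum_{j=0}^d\frac{V_j(K_0)}{(2\pi\tau^2)^{j/2}}\le\exp\frac{V_1(K_0)}{\sqrt{2\pi}\,\tau}.$$

The integral in 3) is a rescaled Wills functional. Note that 3) implies $\ell_2\le\ell_1^2/2$.

**Lemma 2.7.** *Let $e$ be a unit vector parallel to a diameter of $K$, and put $V':=V_1(P_{e^\perp}K)$ and $h:=V'+\sigma d|\rho|$. Then $(D+h)h\le C\sigma^2\ell_2$.*

**Proof:** The set $\Gamma K$ contains a segment of length $D\|\Gamma e\|$ parallel to $\Gamma e$. Given $\Gamma e$, its width in the perpendicular direction has mean $2V'/\sqrt{2\pi}$. Its area is at least half the product of this length and this width. Since $\mathbb E\|\Gamma e\|=\sqrt{\pi/2}$, we get $DV'\le2V_2(K)$.

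We may assume $0\in K$. The support function of $\Gamma K$ is $H(t)=h_K(g_1\cos t+g_2\sin t)$, where $g_1,g_2$ are the rows of $\Gamma$. Its area is $\frac12\int_0^{2\pi}(H^2-H'^2)\,dt$. Hence
$$V_2(K)=\pi\,\mathbb E\big(h_K(g)^2-\|\nabla h_K(g)\|^2\big)\ge\tfrac12V_1(K)^2-\pi D^2.$$
If $V'\ge D$, this gives $V'^2\le2V_2(K)+2\pi DV'$, an inequality which is trivial if $V'<D$. So $(D+V')V'\le17V_2(K)$. As $D,V'\le V_1(K)$ and $d\ge2$,
$$(D+h)h\le17V_2(K)+3\sigma d|\rho|V_1(K)+\sigma^2d^2\rho^2\le C\sigma^2\ell_2.\qquad□$$

## 3 Almost fixed discs for comonotone operators

Throughout this section $A$ is maximally $\rho$-comonotone with $\operatorname{dom}A\subseteq K$.

**Definition 3.1.** *Let $k\in\{1,2\}$, $\lambda>2|\rho|$ and $\eta>0$. A $(k,\lambda,\eta)$-disc for $v$ is a closed $k$-dimensional ball $\Delta\subseteq K$ of radius $2\lambda\eta$ such that $\|z-J_{\lambda A_v}z\|\le\lambda\eta$ for all $z\in\Delta$.*

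**Proposition 3.2.** *Let $p$ be a zero of $A_v$, and let $x_0,\dots,x_{2N}$ be a PPA-sequence for $A_v$ in $K$ with $r/4<\|x_n-p\|\le r$ for all $n$. Suppose that*
$$2|\rho|<\lambda_1\le2^{-38}\gamma N,\qquad2|\rho|<\lambda_2\le2^{-18}\sqrt{\gamma\beta N}.$$
*Then for some $k\in\{1,2\}$ there is a $(k,\lambda_k,2^{-8}r/\lambda_k)$-disc for $v$. If $\rho=0$ and $A$ is the subdifferential of a proper lower semicontinuous convex function, one can take $k=1$.*

**Proof:** Translating, and scaling both components of $A_v$ by $1/r$, we may assume $p=0$ and $r=1$. Write $J_k:=J_{\lambda_kA_v}$ and $a:=2^{-18}$, so that $\sqrt{3a}<2^{-8}$. By Lemma 2.5 it suffices to find points of $K$ in the unit ball which $J_k$ moves by at most $a$, and whose convex hull contains a $k$-dimensional ball of radius $2^{-7}$.

By Lemma 2.4, $\|u_n\|\le(\gamma\beta N)^{-1/2}$ for $n\ge N-1$. Since $x_n=J_2(x_n+\lambda_2u_{n-1})$,
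$$\|x_n-J_2x_n\|\le\lambda_2\|u_{n-1}\|\le a\qquad(N\le n\le2N).\tag{3}$$
Put $e:=x_N/\|x_N\|$.

*Case 1: $\operatorname{dist}(x_n,\mathbb Re)\ge1/8$ for some $n\in[N,2N]$.* The triangle with vertices $0,x_N,x_n$ has area at least $1/64$ and perimeter at most $4$. Its inradius is thus at least $2^{-7}$, and (3) gives the claim with $k=2$.

*Case 2: there is no such $n$.* Then $\langle x_n,e\rangle^2>3/64$ on $[N,2N]$. A change of sign of $\langle x_n,e\rangle$ between $n$ and $n+1$ would give $\langle x_n,x_{n+1}\rangle<-3/64+1/64<0$. However, $\gamma_n\|u_n\|\le2$ and $2|\rho|\|u_n\|\le a$, so
$$\langle x_n,x_{n+1}\rangle=\|x_{n+1}\|^2+\gamma_n\langle u_n,x_{n+1}\rangle\ge\tfrac1{16}-|\rho|\gamma_n\|u_n\|^2\ge\tfrac1{16}-a>0.$$
Hence $\langle x_n,e\rangle>1/8$ on $[N,2N]$. Put
$$S:=\sum_{n=N}^{2N-1}\gamma_n,\qquad\bar x:=\frac1S\sum_{n=N}^{2N-1}\gamma_nx_{n+1}\in K.$$
Then $1/8<\|\bar x\|\le1$. Apply (1) with $y:=J_1\bar x$ and $w:=(\bar x-y)/\lambda_1$. The point $c$ lies between $y$ and $\bar x$, hence in the unit ball. Summing over $N\le n<2N$ gives
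$$4\ge\|x_N-c\|^2\ge2S(\lambda_1-|\rho|)\|w\|^2\ge\frac{\gamma N}{\lambda_1}\|\bar x-y\|^2.$$
So $\|\bar x-J_1\bar x\|\le a$, and the points $0,\bar x$ give the claim with $k=1$.

Finally, let $A_v=\partial f$. The standard estimates $f(x_n)-f(x_{n+1})\ge\gamma_n\|u_n\|^2$ and $f(x_N)-f(0)\le1/(2\gamma N)$ (see [11]) give $\|u_{2N-1}\|\le1/(\gamma N)$. Thus $\|x_{2N}-J_1x_{2N}\|\le a$, and we use the points $0,x_{2N}$. □

We now show that large discs are rare. We integrate over Minty's parametrization of the graph, which also underlies the area estimates for monotone operators in [1], and compare with the Wills functional.

**Lemma 3.3.** *Let $K_0\subseteq K$ be nonempty, compact and convex. Let $\eta>0$ and $L>0$ with $L\ge\ell_1(K_0)$. There is a Borel function $F\ge0$ with $\mathbb EF(v)\le9$ such that*
$$\lambda^k\le L^kF(v)$$
*whenever $v$ has a $(k,\lambda,\eta)$-disc $\Delta$ with $J_{\lambda A_v}\Delta\subseteq K_0$.*

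**Proof:** Extend $A\cap(K_0\times\mathbb R^d)$ to a maximally $\rho$-comonotone $A_0$ with domain in $K_0$, and put $s:=1/L$. By Lemma 2.2(1), applied with parameter $L+|\rho|$, each $z\in\mathbb R^d$ has a unique representation
$$z=w(z)+s\,y(z),\qquad y(z)=x(z)+|\rho|w(z),\qquad(x(z),w(z))\in A_0,$$
which depends continuously on $z$. Define
$$F_0(v):=\int\varphi_\eta(w(z)-v)\,dz.$$

*Upper bound for the mean.* Let $\tau^2:=\sigma^2+\eta^2$. We have $w(z)=(z-sx(z))/(1+s|\rho|)$ with $x(z)\in K_0$. Tonelli's theorem, an affine substitution and Proposition 2.6(3) give
$$\begin{aligned}\mathbb EF_0(v)&=\int\varphi_\tau(w(z)-v_0)\,dz\\
&\le(1+s|\rho|)^d\int\max_{x\in K_0}\varphi_\tau\Big(z-\frac{sx}{1+s|\rho|}\Big)dz\le\exp(s\ell_1(K_0))\le\mathrm e.\end{aligned}$$

*Pointwise lower bound.* Put
$$Y:=\{x+|\rho|(v+u):(x,v+u)\in A_0,\ \|u\|\le\eta\}.$$
Let $y\in Y$, with corresponding $u$. Comonotonicity says that $\langle w(z)-v-u,\,y(z)-y\rangle\ge0$. Therefore
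$$\begin{aligned}\|z-v-sy\|^2&=\|w(z)-v+s(y(z)-y)\|^2\\
&\ge\|w(z)-v\|^2+2s\langle u,y(z)-y\rangle+s^2\|y(z)-y\|^2\\
&\ge\|w(z)-v\|^2-\eta^2.\end{aligned}$$
Thus
$$\varphi_\eta(w(z)-v)\ge\mathrm e^{-1/2}\varphi_\eta(z-v-sy)\qquad(z\in\mathbb R^d,\ y\in Y).\tag{4}$$

Let $\Delta$ be as in the statement, and let $E$ be the $k$-dimensional subspace parallel to it. For $\xi\in\Delta$ put
$$\Phi(\xi):=J_{\lambda A_v}\xi+\tfrac{|\rho|}\lambda(\xi-J_{\lambda A_v}\xi).$$
Then $\Phi(\xi)+|\rho|v\in Y$ and $\|\xi-\Phi(\xi)\|\le\lambda\eta$. If $b$ lies in the concentric disc of radius $\lambda\eta$, then $\xi\mapsto b+P_E(\xi-\Phi(\xi))$ maps $\Delta$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $P_E\Phi(\xi)=P_Eb$. So $P_EY$ contains a $k$-dimensional ball of radius $\lambda\eta$.

By (4), for each $y\in Y$ the integral of $\varphi_\eta(w(\cdot)-v)$ over $v+sy+E^\perp$ is at least $\mathrm e^{-1/2}(2\pi\eta^2)^{-k/2}$. These fibres cover a ball of radius $s\lambda\eta$ in $E$. Integrating over that ball gives
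$$F_0(v)\ge\tfrac12\mathrm e^{-1/2}(s\lambda)^k\qquad(k=1,2).$$
Take $F:=2\mathrm e^{1/2}F_0$ and note that $2\mathrm e^{3/2}<9$. □

**Proposition 3.4.** *For $k\in\{1,2\}$ and $\eta>0$ there is a Borel function $\Lambda_{k,\eta}\ge0$ with $\mathbb E\Lambda_{k,\eta}(v)\le C\ell_k$ such that $\lambda^k\le\Lambda_{k,\eta}(v)$ whenever $v$ has a $(k,\lambda,\eta)$-disc.*

**Proof:** For $k=1$ apply Lemma 3.3 with $K_0=K$ and $L=\ell_1$.

For $k=2$ let $e,V',h$ be as in Lemma 2.7. A $(2,\lambda,\eta)$-disc $\Delta$ has a diameter orthogonal to $e$, so $4\lambda\eta\le V'\le h$. In particular, there are no such discs if $h=0$.

Let $h>0$ and $a_0:=\min_{x\in K}\langle x,e\rangle$. By nonexpansiveness, $J_{\lambda A_v}\Delta\subseteq K$ has diameter at most $h$. It therefore lies in one of the sets
$$K_i:=\{x\in K:ih\le\langle x,e\rangle-a_0\le(i+2)h\},\qquad i=0,\dots,\lfloor D/h\rfloor.$$
We have $V_1(K_i)\le2h+V'\le3h$, and so $\ell_1(K_i)\le L:=3h/\sigma$. Let $F_i$ be the functions given by Lemma 3.3 and put $\Lambda_{2,\eta}:=L^2\sum_iF_i$. Its mean is at most $81(D+h)h/\sigma^2$, which is at most $C\ell_2$ by Lemma 2.7. □

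## 4 The smoothed complexity of the PPA for comonotone operators

Put $r_j:=2^{-j}D$ for $j\ge0$. Let $t_j(v)$ be the supremum of
$$\#\{n:r_j/4<\|x_n-p\|\le r_j\}$$
over all PPA-sequences for $A_v$ in $K$ and all zeros $p$ of $A_v$. By Lemma 2.4, the indices counted are consecutive.

**Proposition 4.1.** *Let $A$ be maximally $\rho$-comonotone with $\operatorname{dom}A\subseteq K$.*

1. *$\mathbb P(t_j(v)\ge m)\le C\Theta/m$ for all $j\ge0$ and $m>0$.*
2. *For $\varepsilon>0$ put $m_j:=\min\{t_j(v),\lfloor r_j^2/(\gamma\beta\varepsilon^2)\rfloor\}$. Then*
$$\mathbb E\sum_{j\ge0}m_j\le C\Theta\log\Big(2+\frac D{\beta\varepsilon}\Big).$$

**Proof:** Put $m_*:=2^{42}(1+\rho^2/(\gamma\beta))$. Since $\rho^2\le\ell_2$, we have $m_*\le C\Theta$. For an integer $m\ge m_*$ let $\lambda_1(m)$ and $\lambda_2(m)$ be the largest elements of $2^{\mathbb Z}$ with
$$\lambda_1(m)\le2^{-40}\gamma m,\qquad\lambda_2(m)\le2^{-19}\sqrt{\gamma\beta m}.$$
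Both exceed $\gamma$; for $\lambda_2(m)$ use $\gamma\beta+\rho^2=(\gamma-|\rho|)^2>\gamma^2/4$. Moreover,
$$m\le C\frac{\lambda_k(m)^k}{\gamma\beta^{k-1}}\qquad(k=1,2).\tag{5}$$
If $t_j(v)\ge m$, then Proposition 3.2 applies with $N=\lfloor(m-1)/2\rfloor\ge m/4$. By Proposition 3.4 there is then a $k\in\{1,2\}$ such that
$$\lambda_k(m)^k\le\Lambda_{k,\eta}(v),\qquad\text{where }\eta=2^{-8}r_j/\lambda_k(m).\tag{6}$$

1) We may assume that $m$ is an integer with $m\ge m_*$. The claim follows from (5), (6) and Markov's inequality.

2) If $\beta\varepsilon>D$, all $m_j$ vanish. Otherwise put $Q:=1+\log_2(D/(\beta\varepsilon))$. At most $Q$ of the $m_j$ are nonzero. Those with $m_j<m_*$ therefore contribute at most $C\Theta Q$.

To every other $j$ assign a pair $(k,\eta)$ satisfying (6) with $m=m_j$. We have $\gamma<\lambda_k(m_j)$, as well as $\lambda_1(m_j)\le2^{-40}r_j^2/(\beta\varepsilon^2)$ and $\lambda_2(m_j)\le2^{-19}r_j/\varepsilon$. Hence $\eta$ belongs to
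$$\mathcal H:=D\,2^{\mathbb Z}\cap[\beta\varepsilon^2/D,\ D/\beta].$$
This set does not depend on $v$ and has at most $2Q$ elements.

Fix $(k,\eta)$. For the indices $j$ assigned to this pair, the numbers $\lambda_k(m_j)=2^{-8}r_j/\eta$ are *distinct* powers of $2$. By (6), the sum of their $k$-th powers is at most $2\Lambda_{k,\eta}(v)$. With (5) we obtain
$$\sum_jm_j\le C\Theta Q+C\sum_{\eta\in\mathcal H}\Big(\frac{\Lambda_{1,\eta}(v)}\gamma+\frac{\Lambda_{2,\eta}(v)}{\gamma\beta}\Big).$$
Now take expectations. □

**Theorem 4.2.** *Let $d\ge2$, $\rho\le0$ and $\beta=\gamma-2|\rho|>0$. Let $A$ be any $\rho$-comonotone operator on $\mathbb R^d$, let $K$ be compact and convex with diameter $D>0$, and let $v\sim N(v_0,\sigma^2I)$.*

1. *For every $\varepsilon>0$,*
$$\mathbb EN_\varepsilon(A,v)\le C\,\Theta\log\Big(2+\frac D{\beta\varepsilon}\Big).$$
2. *For every $n\ge0$,*
$$\mathbb E\sup\|x_n-p\|\le\frac{C\Theta D}{n+1},\qquad\mathbb E\sup\|u_n\|\le\frac{C\Theta D}{\sqrt{\gamma\beta}\,(n+1)^{3/2}}.$$
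*The suprema run over the PPA-sequences for $A_v$ in $K$ and, in the first one, over the zeros $p\in K$ of $A_v$, with $\sup\emptyset:=0$.*
3. *If $\rho=0$ and $A=\partial f$ for a proper lower semicontinuous convex $f$ with domain in $K$, then $\Theta$ can be replaced by $1+\ell_1/\gamma$.*

**Proof:** Replace $A$ by a maximally $\rho$-comonotone extension of $A\cap(K\times\mathbb R^d)$ with domain in $K$. This preserves all PPA-sequences and zeros in $K$. Every $A_v$ now has a zero $p\in K$.

1) If $\|u_n\|>\varepsilon$, then $x_n\ne p$ by (2), so $r_j/2<\|x_n-p\|\le r_j$ for some $j$. For fixed $j$, the number of such $n$ is at most $t_j(v)$. By (2) it is also at most $r_j^2/(\gamma\beta\varepsilon^2)$. Hence $N_\varepsilon(A,v)\le\sum_jm_j$, and Proposition 4.1(2) applies.

2) If $\|x_n-p\|>r_j$ with $j\ge1$, then $t_i(v)\ge(n+1)/j$ for some $i<j$. By Proposition 4.1(1) this has probability at most $Cj^2\Theta/(n+1)$. Multiplying by $r_{j-1}$ and summing over $j$ gives the first bound. The second follows because Lemma 2.4 gives
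$$\gamma\beta\,\tfrac{n+1}2\|u_n\|^2\le\|x_{\lfloor n/2\rfloor}-p\|^2.$$

3) Here $m_*$ is an absolute constant, and by Proposition 3.2 we can always take $k=1$ in (6). □

**Corollary 4.3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be $\alpha$-averaged with $\alpha\in[\frac12,1)$, and fix a closed ball of radius $b$. Let $M_\varepsilon(v)$ be the supremum of $\#\{n:\|y_{n+1}-y_n\|>\varepsilon\}$ over all orbits $y_{n+1}=Ty_n+v$ in this ball. Then*
$$\mathbb EM_\varepsilon(v)\le\frac C{1-\alpha}\Big(d+\frac{b\sqrt d}\sigma\Big)^2\log\Big(2+\frac b{(1-\alpha)\varepsilon}\Big).$$

**Proof:** By [5], $T=J_A$ for a $\rho$-comonotone $A$ with $\rho=\frac1{2\alpha}-1$. The points $x_n:=Ty_n$ lie in a fixed ball $K$ of radius $b$. They form a PPA-sequence for $A_v$ with $\gamma_n=1$ and $u_n=y_{n+1}-y_{n+2}$. Apply Theorem 4.2 with $\beta=(1-\alpha)/\alpha$, $\ell_1\le b\sqrt d/\sigma+d/2$ and $\ell_2\le\ell_1^2/2$. □

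**Remark 4.4.** The order $1/n$ in Theorem 4.2(2) cannot be improved. Let $A$ be the normal cone operator of $K=[-1,1]^d$, and take $x_0=0$ and $\gamma_n=\gamma$. Then $\|x_n-p\|\ge1/2$ whenever $0<|v_1|\le1/(2\gamma n)$.

**Remark 4.5.** The Halpern-type variant $x_{n+1}=\alpha_nx_0+(1-\alpha_n)J_{\gamma A_v}x_n$ studied in [13] has no logarithmic bound for $\alpha_n=1/(n+2)$. Let $A=I+N_K$, where $N_K$ is the normal cone operator of a set $K$ with nonempty interior. For $x_0,v\in K$ we have $\|x_{n+1}-v\|\ge\alpha_n\|x_0-v\|$, and the residual of the next resolvent step is $\|x_{n+1}-v\|/(1+\gamma)$. So the expected number of steps is at least of order $1/\varepsilon$. This contrasts with the worst case, where anchoring gives the optimal rate ([22]).

## 5 Lower bounds for comonotone operators

**Theorem 5.1.** *Let $d,\rho,\gamma,K,v$ be as in Theorem 4.2, and assume that $K$ has nonempty interior. For $k\in\{1,2\}$ and $c\in(0,1)$ there is a maximally $\rho$-comonotone $A$ with $\operatorname{dom}A\subseteq K$ such that*
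$$\liminf_{\varepsilon\to0}\frac{\mathbb EN_\varepsilon(A,v)}{\log(1/\varepsilon)}\ge c\,\frac{k\,\ell_k}{\gamma\beta^{k-1}}.$$
*This holds with constant steps $\gamma_n=\gamma$ and a starting point depending on $v$. For $\rho=0$ and $k=1$, $A$ can be chosen to be the subdifferential of a convex function.*

*Consequently, if $\Theta\ge2$, the supremum over all $\rho$-comonotone $A$ satisfies*
$$\frac\Theta4\le\sup_A\limsup_{\varepsilon\to0}\frac{\mathbb EN_\varepsilon(A,v)}{\log(1/\varepsilon)}\le C\,\Theta.$$

**Proof:** By adding a constant to the operator we may assume $v_0=0$. Choose a $d$-dimensional polytope $P\subseteq\operatorname{int}K$ with $\ell_k(P)>c\ell_k$. After a small rotation, no edge of $P$ is parallel to a rational vector.

*Step 1: a monotone staircase.* For $t>0$ let $Q_t(s)$ be the convex hull of the points of $t\mathbb Z^d$ nearest to $s$. The operator
$$\Sigma(s):=\partial h_P(s)+|\rho|Q_t(s)$$
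is monotone. For small $t$, all points $y-|\rho|s$ with $y\in\Sigma(s)$ lie in a fixed compact subset of $\operatorname{int}K$.

Call the hyperplanes $\{s_i=t(m+\frac12)\}$, $m\in\mathbb Z$, the *walls* of direction $i$. Together with the normal cones of $P$, they partition $\mathbb R^d$ into relatively open polyhedra $Z$. On each of these, $\Sigma$ is a constant polytope $F_Z$, which by monotonicity is orthogonal to $Z$. Call $Z$ a *$k$-cell* if $\operatorname{codim}Z=\dim F_Z=k$. We claim that
$$\liminf_{t\to0}\sum_{k\text{-cells }Z}\operatorname{vol}_k(F_Z)\int_Z\varphi_\sigma\ \ge\ \ell_k(P).\tag{7}$$

No wall contains the origin. By the choice of $P$, no intersection of two walls of different directions lies in the linear hyperplane orthogonal to an edge. So, up to null sets in the respective dimension, we have the following disjoint contributions. The last two are needed only if $\rho<0$.

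* The normal cones of the $k$-faces of $P$ contribute $V_k(P)/(2\pi\sigma^2)^{k/2}$, by Proposition 2.6(1).
* On intersections of $k$ walls of different directions, $F_Z$ is a $k$-cube of side $|\rho|t$. These contributions are Riemann sums converging to $\binom dk|\rho|^k$.
* Let $k=2$, and let $F$ be an edge of length $b$ with unit direction $a$. The walls of direction $i$ cut $N(F)$ in parallel slices with spacing $t/\sqrt{1-a_i^2}$. On these, $F_Z$ is a parallelogram of area $b|\rho|t\sqrt{1-a_i^2}$. The Riemann sums converge to $b|\rho|(1-a_i^2)\int_{N(F)}\varphi_\sigma$. Summing over $i$ and $F$ gives $(d-1)|\rho|V_1(P)/(\sqrt{2\pi}\sigma)$.

This proves (7). We can therefore fix a small $t$, finitely many $k$-cells $Z$, and relatively open sets $Z'$ with compact closure in $Z$, such that
$$\sum_Z\operatorname{vol}_k(F_Z)\int_{Z'}\varphi_\sigma>c\ell_k.\tag{8}$$

*Step 2: the operator.* Let $E_Z$ be the $k$-dimensional subspace parallel to $F_Z$. For a matrix $R$ write $R_Z:=P_{E_Z}R|_{E_Z}$. If $k=1$, take $R=I$. If $k=2$, take a skew-symmetric $R$ with $R_Z\ne0$ for each chosen cell; this excludes only finitely many proper subspaces of such matrices.

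Let $U$ be a bounded open set containing all the $Z'$. For $\omega>0$ put
$$G:=\{(y-|\rho|w,\ w):s\in U,\ y\in\Sigma(s),\ w=s+\omega Ry\}.$$
Since $\Sigma$ and $R$ are monotone, $G$ is $\rho$-comonotone. For small $\omega$ its domain lies in $K$, and we let $A$ be an extension given by Lemma 2.2(2). For $\rho=0$ we can take $A=N_P+\omega R$, which is a subdifferential when $R=I$.

*Step 3: slow orbits.* Identify $E_Z$ with $\mathbb R$ or $\mathbb C$. Then $\omega R_Z$ is multiplication by a nonzero number $\zeta$, which equals $\omega$ if $k=1$ and is purely imaginary if $k=2$. Put
$$W_Z:=\{s+\omega Ry:s\in Z',\ y\in\operatorname{relint}F_Z\}.$$
The affine map $(s,y)\mapsto s+\omega Ry$ on $Z'\times F_Z$ has Jacobian $|\zeta|^k$. For small $\omega$ the sets $W_Z$ are disjoint, and as $\omega\to0$,
$$\mathbb P(v\in W_Z)=(1+o(1))\,|\zeta|^k\operatorname{vol}_k(F_Z)\int_{Z'}\varphi_\sigma.\tag{9}$$

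Let $v=s+\omega Ry\in W_Z$ and $p:=y-|\rho|v$. For small $\xi\in E_Z$ we have $y+\xi\in F_Z$ and $s-\omega(I-P_{E_Z})R\xi\in Z'$. It follows that
$$\big(p+(1-|\rho|\zeta)\xi,\ \zeta\xi\big)\in A_v.$$
Hence, for small $\xi\ne0$,
$$x_n:=p+(1-|\rho|\zeta)q^n\xi,\qquad q:=\frac{1-|\rho|\zeta}{1+(\gamma-|\rho|)\zeta},$$
is a PPA-sequence in $K$ with step size $\gamma$ and residuals $u_n=\zeta q^{n+1}\xi$. Here $0<|q|<1$ for small $\omega$, and
$$\log(1/|q|)=(1+o(1))\,\gamma\beta^{k-1}|\zeta|^k/k.\tag{10}$$
For $k=2$ this uses $(\gamma-|\rho|)^2-\rho^2=\gamma\beta$.

Thus $\liminf_{\varepsilon\to0}N_\varepsilon(A,v)/\log(1/\varepsilon)\ge1/\log(1/|q|)$ on $W_Z$. For sufficiently small $\omega$, Fatou's lemma and (8)–(10) give the first assertion. The last assertion follows from it and Theorem 4.2. □

## 6 Inexact variants of the PPA

We finally consider the hybrid proximal extragradient scheme of Solodov and Svaiter [25], adapted to comonotone operators.

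**Definition 6.1.** *Let $\theta\in[0,1)$. A $\theta$-inexact sequence for $A_v$ in $K$ is a sequence $x_{n+1}=x_n-\gamma_nu_n$ in $K$ with $\gamma_n\ge\gamma$, together with points $z_n$ and numbers $\delta_n\ge0$, such that*

*(i) $\langle z_n-x,u_n-u\rangle\ge\rho\|u_n-u\|^2-\delta_n$ for all $(x,u)\in A_v$;*

*(ii) $\|x_{n+1}-z_n\|^2+2\gamma_n\delta_n+2|\rho|\gamma_n\|u_n\|^2\le\theta\|x_n-z_n\|^2$.*

**Theorem 6.2.** *In the setting of Theorem 4.2, let $A$ be maximally $\rho$-comonotone with $\operatorname{dom}A\subseteq K$. Then, with the supremum taken over all $\theta$-inexact sequences for $A_v$ in $K$,*
$$\mathbb E\sup\#\{n:\|x_n-z_n\|>\gamma\varepsilon\}\le\frac{C\gamma}{\beta(1-\theta)}\,\Theta\log\Big(2+\frac D{\beta\varepsilon\sqrt{1-\theta}}\Big).$$

**Proof:** Let $p$ be a zero of $A_v$ and put $e_n:=x_{n+1}-z_n$. By (i) and (ii),
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=\|x_n-z_n\|^2-\|e_n\|^2+2\gamma_n\langle u_n,z_n-p\rangle\ge(1-\theta)\|x_n-z_n\|^2.\tag{11}$$

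Fix $m$. Let $(x'_n)_{n\ge m}$ be the exact PPA-sequence with the same steps and $x'_m=x_m$, and let $u'_n$ be its residuals. It lies in $K$. Put $d_n:=x_n-x'_n$ and $b_n:=u_n-u'_n$. Applying (i) to $(x'_{n+1},u'_n)$ gives
$$\begin{aligned}\|d_{n+1}\|^2-\|d_n\|^2&=-2\gamma_n\langle d_{n+1},b_n\rangle-\gamma_n^2\|b_n\|^2\\
&\le-2\gamma_n\langle e_n,b_n\rangle-\gamma_n(\gamma_n-2|\rho|)\|b_n\|^2+2\gamma_n\delta_n\\
&\le\tfrac\gamma\beta\|e_n\|^2+2\gamma_n\delta_n\ \le\ \tfrac\gamma\beta\|x_n-z_n\|^2.\end{aligned}$$
With $\kappa:=\gamma/(\beta(1-\theta))$, it follows from (11) that
$$\|d_n\|^2\le\kappa\big(\|x_m-p\|^2-\|x_n-p\|^2\big)\qquad(n\ge m).\tag{12}$$

Divide $(r_j^2/4,r_j^2]$ into $\lceil16\kappa\rceil$ intervals of equal length. The indices for which $\|x_n-p\|^2$ lies in one given interval are consecutive. Start the exact sequence at the first of them. By (12), $\|d_n\|\le r_j/4$ at all these indices, and so $r_j/4<\|x'_n-p\|\le r_j$. There are therefore at most $t_j(v)$ of them.

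Consequently, at most $\lceil16\kappa\rceil t_j(v)$ indices satisfy $r_j/2<\|x_n-p\|\le r_j$. By (11), at most $r_j^2/(\gamma\beta(1-\theta)\varepsilon^2)$ of these have $\|x_n-z_n\|>\gamma\varepsilon$, and no index with $x_n=p$ does. Now apply Proposition 4.1(2) with $\varepsilon\sqrt{1-\theta}$ in place of $\varepsilon$. □

Let $F$ be monotone and $L$-Lipschitz with $\gamma L<1$. Korpelevich's extragradient method [15] is
$$z_n=P_K(x_n-\gamma(Fx_n-v)),\qquad x_{n+1}=P_K(x_n-\gamma(Fz_n-v)),\qquad x_0\in K.$$
As shown by Monteiro and Svaiter [20], it satisfies Definition 6.1 for $A=F+N_K$, with $\rho=0$, $\theta=(\gamma L)^2$ and $\delta_n=\langle u_n-Fz_n+v,\,x_{n+1}-z_n\rangle$. So Theorem 6.2 applies to it. This also covers the perturbation model of [2], in which the noise is added to a payoff matrix.

**Corollary 6.3.** *Let $2\le m\le n$ and $0<\sigma\le1$. Let $M=\bar M+\sigma G$, where $\bar M\in[-1,1]^{m\times n}$ and $G$ is a standard Gaussian matrix. Put $B:=\Pi_mM\Pi_n$, where $\Pi_i$ projects $\mathbb R^i$ onto the vectors with sum zero. Apply the extragradient method with step size $1/(2\|B\|)$ to the zero-sum game $M$, from any pair of mixed strategies. Then the expected number of steps needed to reach duality gap at most $\varepsilon$ is at most*
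$$C\,\frac{n^3\log n}{\sigma^2}\log\Big(2+\frac n\varepsilon\Big).$$

**Proof:** Translate the product of the two simplices by minus its barycentre, and regard the result $K$ as a subset of its linear span. The projection $P_K$ ignores components orthogonal to this span. So the iteration is the one displayed above, with
$$F(\xi,\zeta)=(B\zeta,-B^{\mathsf T}\xi),\qquad v=\big(-\tfrac1n\Pi_mM\mathbf 1,\ \tfrac1m\Pi_nM^{\mathsf T}\mathbf 1\big).$$
The Gaussian vector $v$ is independent of $B$ and has covariance at least $(\sigma^2/n)I$. Write it as a Gaussian vector with covariance $(\sigma^2/n)I$ plus an independent remainder, and condition on $B$ and on the remainder.

We have $D=2$, $\theta=1/4$ and $\ell_1\le2\sqrt{2n\log n}/\sigma$. If $\|x_i-z_i\|\le\gamma\varepsilon/3$, then
$$(x_i-z_i)/\gamma-Fx_i+Fz_i\in(F+N_K)z_i-v$$
has norm at most $\varepsilon/2$, so the duality gap at $z_i$ is at most $\varepsilon$. By Theorem 6.2, the conditional expectation of the number of steps is at most
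$$C\big(1+\|B\|^2n\log n/\sigma^2\big)\log(2+\|B\|/\varepsilon).$$
It remains to use $\log(2+\|B\|/\varepsilon)\le\log(2+n/\varepsilon)+\|B\|/n$ and $\mathbb E\|B\|^3\le Cn^3$. □
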